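# Which half-spaces must a hybrid projection method revisit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing and Lv proposed a hybrid projection method for an equilibrium problem and finitely many closed, asymptotically regular mappings that are asymptotically quasi-φ-nonexpansive in the intermediate sense. We let each step reuse the half-spaces of a prescribed set of earlier steps and record this schedule in a graph. The method converges strongly for all admissible data in all uniformly smooth, strictly convex Kadec–Klee spaces if and only if, whenever the vertices carry positive weights tending to zero, the graph has a ray of finite weight. In infinite-dimensional Hilbert and $L^p$ spaces, $1<p<\infty$, we obtain a second exact criterion. It is strictly weaker, and it is necessary in every infinite-dimensional space of the above class.

**Keywords:** equilibrium problem; asymptotically quasi-φ-nonexpansive mapping; generalized projection; Kadec–Klee property; infinite graph

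## 1 Introduction

Equilibrium problems give a common formulation of convex minimization, saddle point problems and variational inequalities [1]. When a solution must also be a fixed point of given mappings, a standard route to strong convergence is the hybrid method [2–4]. At step $n$, one builds two half-spaces $H_n$ and $W_n$ containing the solutions and projects the starting point onto their intersection. The convergence proofs, also for variants with memory [5, 6], use a hypothesis such as demiclosedness to identify weak cluster points. For mappings that are merely closed, convergence is known when the constraint sets are nested [7, 8], as in the shrinking projection method [9].

Qing and Lv [10] state a convergence theorem for closed mappings with only two half-spaces. Their proof places a weak cluster point in every $W_n$, although these sets are not nested. This suggests a question: *which earlier sets $W_k$ must be imposed again, and when, to make the theorem true?*

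We answer it for all schedules fixed in advance, including those in which a half-space is dropped and later recalled. The answer depends on the norm. In Corollary 3.6, a single old half-space is recalled by a fixed rule at times $n_j$, and three different things happen:

- For $n_j=j$, the method converges in every space considered in [10].
- For $n_j=j^2$, it converges in $L^p$, $1<p<\infty$, but can fail in a uniformly convex and uniformly smooth renorming of $\ell^2$.
- For $n_j=j^3$, it can fail in every infinite-dimensional space considered in [10].

Section 2 describes the method and provides the lemmas. Section 3 proves the two criteria and derives their consequences.

## 2 Preliminaries

Let $\mathcal E$ be the class of real, uniformly smooth, strictly convex Banach spaces with the Kadec–Klee property, that is, $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Throughout, $E\in\mathcal E$. Then $E$ is reflexive, $E^*$ is smooth and uniformly convex, and the normalized duality mapping $J:E\to E^*$ is a norm-to-norm homeomorphism. The functional
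$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
satisfies
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le 2\langle x-y,Jx-Jy\rangle,\tag{2.1}$$
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.2}$$
We write $\Pi_Dx$ for the minimizer of $\phi(\cdot,x)$ over $D$.

Let $C\subset E$ be nonempty, closed and convex. Let $f:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Let $A:C\to E^*$ be inverse-strongly monotone: $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for some $\alpha>0$. Then $f_A(x,y)=f(x,y)+\langle y-x,Ax\rangle$ also satisfies (A1)–(A4). Put
$$EP(f,A)=\{p\in C:f_A(p,y)\ge0\ \ \forall y\in C\}.$$

A mapping $T:C\to C$ is *closed* if its graph is norm closed. It is *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded subsets of $C$. Suppose that its fixed point set $F(T)$ is nonempty. Then $T$ is *quasi-φ-nonexpansive* if $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$. It is *asymptotically quasi-φ-nonexpansive in the intermediate sense* [11] if
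$$\limsup_{n\to\infty}\ \sup_{p\in F(T),\,x\in C}\big(\phi(p,T^nx)-\phi(p,x)\big)\le0 .$$

*Admissible data* consist of $C,f,A$ as above, a point $x_0\in C$, and:

- closed, asymptotically regular mappings $T_1,\dots,T_N:C\to C$ that are asymptotically quasi-φ-nonexpansive in the intermediate sense, with $\Omega=\bigcap_iF(T_i)\cap EP(f,A)\neq\emptyset$;
- numbers $\alpha_{n,i}\in(0,1)$ with $\sum_{i=0}^N\alpha_{n,i}=1$ and $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $1\le i\le N$;
- numbers $r_n$ with $\inf_nr_n>0$.

Let $\xi_n\ge0$ be the supremum of $\phi(p,T_i^nx)-\phi(p,x)$ over $i$, $x\in C$ and $p\in\bigcap_jF(T_j)$. Then $\xi_n\to0$.

A *schedule* is a choice of sets with $n\in M_n'\subset M_n\subset\{0,\dots,n\}$ for $n\ge0$. It determines the method
$$\begin{cases}
y_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i=1}^N\alpha_{n,i}JT_i^nx_n\big),\\
u_n\in C,\quad f_A(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
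H_n=\{z\in C:\phi(z,u_n)\le\phi(z,x_n)+N\xi_n\},\\
W_n=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
x_{n+1}=\Pi_{D_n}x_0,\qquad D_n=\bigcap_{k\in M'_n}H_k\cap\bigcap_{k\in M_n}W_k .
\end{cases}\tag{2.3}$$
The schedule is *convergent in $E$* if $x_n\to\Pi_\Omega x_0$ for all admissible data in $E$.

The *graph* $G$ of the schedule has vertices $0,1,2,\dots$ and edges $\{k,n+1\}$ for $k\in M_n$. It contains every edge $\{n,n+1\}$, and its other edges are called *long*. A *ray* is an infinite sequence $v_0,v_1,\dots$ of distinct vertices in which consecutive vertices are adjacent. Our two criteria are the following.

**(G1)** For every positive sequence $\varepsilon_n\to0$, some ray satisfies $\sum_j\varepsilon_{v_j}<\infty$.

**(G2)** For every bounded, strictly increasing sequence $\{s_n\}$, some ray satisfies $\sum_j|s_{v_{j+1}}-s_{v_j}|^{1/2}<\infty$.

**Remark 2.1** The method of [10] is the case $M_n=\{n\}$. The choice $M_n'=M_n=\{0,\dots,n\}$ corresponds to the monotone hybrid method of Su, Wang and Shang [7]. Conditions on rays of a similar kind occur in the theory of dominating graphs [12] and of extremal length in networks [13].

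We use three known results.

**Lemma 2.2** [14] *If $D\subset E$ is nonempty, closed and convex, then $\Pi_Dx$ exists and is unique, and $\langle\Pi_Dx-z,Jx-J\Pi_Dx\rangle\ge0$ for all $z\in D$.*

**Lemma 2.3** [15] *The second line of (2.3) has a unique solution $u_n$, and $\phi(p,u_n)+\phi(u_n,y_n)\le\phi(p,y_n)$ for $p\in EP(f,A)$.*

**Lemma 2.4** ([16, 17], applied to $E$ or $E^*$) *Let $B\subset E$ be bounded.*

1. *For each $\varepsilon>0$ there is $\delta>0$ such that $x,y\in B$ and $\phi(x,y)\le\delta$ imply $\|Jx-Jy\|\le\varepsilon$.*
2. *There is a continuous, strictly increasing $\omega$ with $\omega(0)=0$ such that, for $x,y\in B$ and $t\in[0,1]$,*
$$\|tJx+(1-t)Jy\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)\omega(\|Jx-Jy\|).$$
3. *If $E$ is 2-uniformly convex, then $\|x-y\|^2\le c\,\phi(x,y)$. If $E$ is 2-uniformly smooth, then $\|Jx-Jy\|^2\le c\,\phi(x,y)$. Here $c$ depends only on $E$.*

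The next lemma turns the absence of short rays into slowly varying functions.

**Lemma 2.5** *Give the edges of $G$ positive lengths, bounded away from zero at each vertex, and let $d$ be the path metric.*

1. *There is a ray of finite length if and only if there is a $d$-Cauchy sequence of distinct vertices.*
2. *Suppose that there is no such ray. Let $g(n)\ge1$ be nondecreasing with $g(n)\to\infty$. Then there are functions $\theta_i\ge0$, $i\ge1$, on the vertices such that on every infinite set some $\theta_i$ is unbounded, and*
$$|\theta_i(m)-\theta_i(k)|\le2^{-i}g(k)\,d(k,m)\quad\text{if }k\le m\text{ and }d(k,m)\le2^{-i}.\tag{2.4}$$

*Proof* (1) A ray of finite length is a Cauchy sequence. Conversely, joining the terms of a rapidly Cauchy subsequence gives an infinite walk of finite length. This walk visits each vertex finitely often, since each departure from that vertex costs at least a fixed amount. Always continuing from the last visit to the current vertex, we obtain a ray.

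(2) Put
$$\theta_i(n)=2^{-i}\sum_{j\ge0}\big(g(j+1)-g(j)\big)\big(d(n,\{0,\dots,j\})-2^{-i}\big)_+ .$$
The terms with $j\ge n$ vanish. In the situation of (2.4), the terms with $j\ge k$ vanish at both $k$ and $m$. Since distance functions are 1-Lipschitz, (2.4) follows.

By (1), an infinite set of vertices is not totally bounded, so it has an infinite $\delta$-separated subset $I$ for some $\delta>0$. Choose $i$ with $2^{-i}\le\delta/4$. For each $j$, all but finitely many $n\in I$ satisfy $d(n,\{0,\dots,j\})\ge\delta/2$. For these $n$, we have $\theta_i(n)\ge2^{-i}(g(j+1)-g(0))\delta/4$. Hence $\theta_i$ is unbounded on $I$. □

The following lemma uses the customary estimates for hybrid methods; compare [4, 10].

**Lemma 2.6** *For every schedule and all admissible data, $\{x_n\}$ is well defined and bounded. The numbers $\phi_n=\phi(x_n,x_0)$ are nondecreasing and bounded, and*
$$\phi(x_m,x_k)\le\phi_m-\phi_k\quad\text{for every edge }\{k,m\},\ k<m.\tag{2.5}$$
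*If $\{x_n\}$ has a strongly convergent subsequence, then $x_n\to\Pi_\Omega x_0$.*

*Proof* The sets $H_n$ and $W_n$ are closed and convex. For $p\in\Omega$, Lemma 2.3 and convexity of $\|\cdot\|^2$ give $\phi(p,u_n)\le\phi(p,y_n)\le\phi(p,x_n)+\xi_n$, so $\Omega\subset H_n$. We have $W_0=C$, and $D_n\subset W_{n+1}$ by Lemma 2.2. By induction, $\Omega\subset D_n$ and the iteration is well defined. From (2.2),
$$\phi(z,x_k)+\phi_k\le\phi(z,x_0)\qquad(z\in W_k).\tag{2.6}$$
Taking $z=p$ proves boundedness. Taking $z=x_m$ proves (2.5) and monotonicity.

In particular, $\phi(x_{n+1},x_n)\to0$. Since $x_{n+1}\in H_n$, also $\phi(x_{n+1},u_n)\to0$. The sequences $\{u_n\}$, $\{y_n\}$ and $\{T_i^nx_n\}$ are bounded by (2.1). Lemma 2.4(1) gives $Ju_n-Jx_n\to0$, and therefore $\phi(p,x_n)-\phi(p,u_n)\to0$. Grouping the terms with indices $0$ and $i$ in $Jy_n$ and applying Lemmas 2.3 and 2.4(2), we get
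$$\phi(u_n,y_n)+\alpha_{n,0}\alpha_{n,i}\,\omega(\|Jx_n-JT_i^nx_n\|)\le\phi(p,x_n)-\phi(p,u_n)+\xi_n\to0 .$$
Thus $Ju_n-Jy_n\to0$ and $JT_i^nx_n-Jx_n\to0$.

Suppose that $x_n\to\bar x$ along a subsequence. Along it, $u_n\to\bar x$ and $T_i^nx_n\to\bar x$, because $J$ is a homeomorphism. Asymptotic regularity gives $T_i(T_i^nx_n)\to\bar x$, so $T_i\bar x=\bar x$ by closedness.

By (A2), $f_A(y,u_n)\le r_n^{-1}\langle y-u_n,Ju_n-Jy_n\rangle\to0$. Hence $f_A(y,\bar x)\le0$ for all $y\in C$ by (A4). For $y^t=ty+(1-t)\bar x$ and $0<t<1$, this gives $0=f_A(y^t,y^t)\le tf_A(y^t,y)$. Now (A3) yields $f_A(\bar x,y)\ge0$. So $\bar x\in\Omega$.

The monotone sequence $\phi_n$ tends to $\phi(\bar x,x_0)$. Hence (2.6) with $z=\bar x$ gives $\phi(\bar x,x_n)\to0$, and $x_n\to\bar x$. Finally, (2.6) gives $\phi(p,\bar x)+\phi(\bar x,x_0)\le\phi(p,x_0)$ for $p\in\Omega$. Thus $\bar x$ is the unique minimizer of $\phi(\cdot,x_0)$ over $\Omega$. □

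Conversely, inequalities of the form (2.5) suffice to construct an orbit.

**Lemma 2.7** *Let $\{z_n\}_{n\ge0}$ be unit vectors of $E$ with no strongly convergent subsequence and with $\phi(z_m,z_k)\le\frac12$ for all $k,m$. Suppose that, for a bounded nondecreasing sequence $\{t_n\}$,*
$$\max\{\phi(z_m,z_k),\phi(z_m,z_{k+1})\}\le t_m-t_k\quad\text{for every edge }\{k,m\},\ k<m.\tag{2.7}$$
*Take $C=E$, $f=0$, $A=0$, $x_0=0$ and any admissible parameters. Then there is a continuous, asymptotically regular, quasi-φ-nonexpansive $T:E\to E$ with $F(T)=\{p\}$ such that the iterates (2.3) with $T_1=\dots=T_N=T$ have no strongly convergent subsequence and satisfy $\sup_n\|x_n\|<\|p\|$.*

*Proof* First, we prescribe the iterates. The space is infinite-dimensional, so we may perturb $z_n$ on the unit sphere, moving $z_n$ and $Jz_n$ by at most $2^{-n}/8$, to make the $Jz_n$ linearly independent. Then $\phi(z_m,z_k)\le1$ for all $k,m$. Moreover, (2.7) holds after replacing $t_n$ by the strictly increasing sequence $t_n-2^{-n}$. Consequently,
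$$\langle z_m,Jz_k\rangle=1-\tfrac12\phi(z_m,z_k)\ge\max\{\tfrac12,e^{-\phi(z_m,z_k)}\}.\tag{2.8}$$
Put
$$x_0=x_1=0,\qquad x_n=e^{t_n+t_{n-1}}z_n\quad(n\ge2),\qquad V_n=\{z:\langle z,Jx_n\rangle\ge\|x_n\|^2\}.$$
Let $\{k,m\}$ be an edge with $k<m$. If $l\in\{k,k+1\}$ and $2\le l<m$, then $\|x_m\|\ge e^{t_m-t_k}\|x_l\|$. Also $V_0=V_1=E$ and $x_m\in V_m$. So (2.7) and (2.8) give
$$x_m\in V_k\cap V_{k+1}.\tag{2.9}$$
In particular, $\phi(x_{n+1},x_n)\le\|x_{n+1}\|^2-\|x_n\|^2\to0$.

For $n\ge1$, we have $\|x_n\|<\|x_{n+1}\|$. Hence the function
$$\lambda\mapsto\|Jx_n+\lambda Jx_{n+1}\|^2-\|x_n\|^2-2\lambda\|x_{n+1}\|^2$$
is negative for small $\lambda>0$, by the triangle inequality. It tends to infinity, so it has a zero $\lambda_n>0$; in particular $\lambda_1=2$. For $y_n=J^{-1}(Jx_n+\lambda_nJx_{n+1})$, we obtain
$$\phi(z,y_n)-\phi(z,x_n)=2\lambda_n\big(\|x_{n+1}\|^2-\langle z,Jx_{n+1}\rangle\big).\tag{2.10}$$
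Thus $\phi(x_{n+1},y_n)=\phi(x_{n+1},x_n)\to0$, and $\lambda_n\to0$ by Lemma 2.4(1). Put
$$\mu_n=\frac{\lambda_n}{1-\alpha_{n,0}},\qquad w_n=J^{-1}(Jx_n+\mu_nJx_{n+1}).$$
Then $Jy_n=\alpha_{n,0}Jx_n+(1-\alpha_{n,0})Jw_n$. Since $\mu_n\to0$, the sequence $\{w_n\}$ is bounded and has no convergent subsequence. By linear independence and $\mu_1>2$, the points $x_n,w_n$, $n\ge1$, are all distinct.

Next, we construct $T$ with $T^nx_n=w_n$. For a large $R$, use Baire's theorem to choose $p$ with $\|p-Rz_0\|<1$ on no line through two of these points. By (2.8), $\langle p,Jz_n\rangle\ge R/2-1$. If $R$ is large enough, then $\|p\|>1+\sup_n(\|x_n\|+\|w_n\|)$ and, for all $n\ge1$,
$$\phi(p,w_n)-\phi(p,x_n)\le\mu_n\|x_{n+1}\|\big(2\|x_n\|+\mu_n\|x_{n+1}\|-2\langle p,Jz_{n+1}\rangle\big)<0 .$$
Choose $q_n\in(0,1)$ so close to $1$ that $w_n'=p+q_n^{1-n}(w_n-p)$ satisfies $\phi(p,w'_n)<\phi(p,x_n)$.

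Write $\hat x=(x-p)/\|x-p\|$. The directions $\hat w_n$ differ from each other and from all $\hat x_m$. Neither sequence of directions has a convergent subsequence. Adding bump functions on disjoint small balls about the $\hat w_n$, with radii tending to zero, we obtain a continuous function $q$ from the unit sphere into $[0,1)$ such that $q(\hat w_n)=q_n$ and $q=0$ near each $\hat x_m$.

Choose disjoint closed balls $B_n$ about $x_n$, $n\ge1$, with radii tending to zero, on which $x\neq p$, $q(\hat x)=0$ and $\phi(p,x)>\phi(p,w_n')$. This family is locally finite. Let $\beta_n:E\to[0,1]$ be continuous, supported in $B_n$, with $\beta_n(x_n)=1$. Define $Tp=p$ and
$$Tx=p+q(\hat x)(x-p)+\sum_{n\ge1}\beta_n(x)(w'_n-p)\qquad(x\ne p).$$
Then $T$ is continuous. By (2.2) and monotonicity of $J$, the function $t\mapsto\phi(p,p+tv)$ is nondecreasing on $[0,\infty)$ for each $v$. On $B_n$, we therefore have $\phi(p,Tx)\le\phi(p,w_n')<\phi(p,x)$. Elsewhere, $T$ moves $x\neq p$ strictly toward $p$ along a segment. So $F(T)=\{p\}$, the mapping is quasi-φ-nonexpansive, and $\xi_n=0$.

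The cone $Q=\{p\}\cup\{x\ne p:q(\hat x)>0\}$ contains $T(E)$ and misses every $B_n$. On each half-line of $Q$ from $p$, the mapping multiplies $x-p$ by a constant in $(0,1)$. Hence $T^nx_n=T^{n-1}w_n'=w_n$, and
$$\|T^{j+1}x-T^jx\|\le\max_{0\le a\le1}a^{j-1}(1-a)\,\|Tx-p\|\le\frac{\|Tx-p\|}{j}.$$
By (2.1), $T$ is bounded on bounded sets, so it is asymptotically regular.

Finally, we check that (2.3) generates $\{x_n\}$. We have $H_0=W_0=E$, so the first step gives $x_1=0$. Suppose that the iterates agree up to index $n\ge1$. Since $u_k=y_k$, (2.10) gives $H_k=V_{k+1}$, and clearly $W_k=V_k$, for $k\le n$. By (2.9), $x_{n+1}\in D_n\subset V_{n+1}$. As $x_{n+1}$ has the least norm in $V_{n+1}$, it equals $\Pi_{D_n}0$. □

## 3 Main results

**Theorem 3.1** *For every schedule, the following are equivalent.*

- (a) *It is convergent in every $E\in\mathcal E$.*
- (b) *It is convergent in every uniformly convex and uniformly smooth space isomorphic to $\ell^2$.*
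- (c) *Its graph satisfies (G1).*

*Proof* Clearly (a) implies (b). Assume (c) and put
$$\varepsilon_k=2^{-k}+\sup\{\|Jx_m-Jx_k\|:m>k,\ m\text{ adjacent to }k\}.$$
By (2.5) and Lemma 2.4(1), $\varepsilon_k\to0$. Along the ray given by (G1), we have $\|Jx_{v_{j+1}}-Jx_{v_j}\|\le\varepsilon_{v_j}+\varepsilon_{v_{j+1}}$. Thus $\{Jx_{v_j}\}$ converges, and so does $\{x_{v_j}\}$. Lemma 2.6 gives (a).

Now suppose that (G1) fails for $\{\varepsilon_n\}$. We construct a space that violates (b). Enlarging the weights, we may assume that they are nonincreasing. Give the edge $\{k,m\}$, $k<m$, the length $\varepsilon_k$. Every ray then has infinite length, and for each such edge,
$$d(k,m),\ d(k+1,m)\le2\varepsilon_k.\tag{3.1}$$
Apply Lemma 2.5(2) with $g$ growing so slowly that $\delta_k=2g(k+1)\varepsilon_k\to0$. Put $\eta(0)=0$ and
$$\eta(\delta)=\min\big(\{\tfrac18\}\cup\{2^{-k-3}:\delta_k\ge\delta\}\big)\qquad(\delta>0).$$
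This function is nondecreasing and positive on $(0,\infty)$, and $\eta(\delta_k)\le2^{-k-3}$.

First, we construct a norm on the plane. Choose disjoint Cantor sets $P_1,P_2,\dots$ in $[0,1]$ such that every nondegenerate subinterval contains one of odd index and one of even index. On $P_j$, place an atomless measure of mass
$$4^{-j}\min\big(\{1\}\cup\{\eta(\operatorname{dist}(P_i,P_j)):i<j\}\big).$$
Let $\sigma$ and $\tau$ be the distribution functions of the sums of these measures over odd and even indices, respectively. Both are continuous, strictly increasing and at most $1/3$, and they vanish at $0$. If an interval of length $\delta$ meets both $P_i$ and $P_j$, $i\neq j$, then the product of their masses is at most $4^{-i-j}\eta(\delta)$. Summing gives
$$|\sigma(a)-\sigma(b)|\,|\tau(a)-\tau(b)|\le\eta(|a-b|)\qquad(a,b\in[0,1]).\tag{3.2}$$

Let $\psi(s)=\int_0^s\tau(\sigma^{-1}(u))\,du$. The arc $\{(1-\psi(s),s):0\le s\le\sigma(1)\}$ is strictly convex and $C^1$, with a vertical tangent at $(1,0)$. Continue it to the vertical axis by a tangent circular arc centred on that axis, and reflect in both axes. The result is the unit circle of a smooth, strictly convex, absolute norm $\Lambda$ on $\mathbb R^2$.

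Let $X=\mathbb R\times\ell^2$ have the norm $\Lambda(|s|,\|x\|_2)$, and let $E$ be the $\ell^2$-sum of countably many copies of $X$. Uniform convexity is preserved by sums of two spaces under a uniformly convex absolute norm, and by $\ell^2$-sums of copies of one space [18]. Applied to $E$ and $E^*$, this shows that $E$ is uniformly convex and uniformly smooth. It is also isomorphic to $\ell^2$.

Next, we construct a curve in $X$. For $\|x\|_2<\sigma(1)$, put $\Psi(x)=\psi(\|x\|_2)$ and $Z(x)=(1-\Psi(x),x)$. This is a unit vector, and
$$JZ(x)=\frac{(1,\nabla\Psi(x))}{1-\Psi(x)+\langle x,\nabla\Psi(x)\rangle}.$$
The denominator is at least $1$ by convexity. Hence
$$\phi(Z(x'),Z(x))\le2\big(\Psi(x')-\Psi(x)-\langle x'-x,\nabla\Psi(x)\rangle\big)\le2\langle x'-x,\nabla\Psi(x')-\nabla\Psi(x)\rangle.\tag{3.3}$$
Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. For $\theta\ge0$, put $[\theta]=\operatorname{dist}(\theta,\mathbb Z)$ and $\gamma(\theta)=Z(\sigma([\theta])e_{\lfloor\theta\rfloor})$. We claim that
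$$\phi(\gamma(\theta'),\gamma(\theta))\le4\eta(|\theta-\theta'|)\le\tfrac12.\tag{3.4}$$
Indeed, $\nabla\Psi(\sigma(a)e_j)=\tau(a)e_j$. If $\theta$ and $\theta'$ have the same integer part, the claim follows from (3.2) and (3.3). Otherwise $[\theta],[\theta']\le|\theta-\theta'|$, and the right side of (3.3) is $2\sigma([\theta])\tau([\theta])+2\sigma([\theta'])\tau([\theta'])$. Then (3.2) applies with $b=0$.

Finally, let $k_i$ be the largest $k$ with $2\varepsilon_k>2^{-i}$, or $0$ if there is none. Put $c_i=(c\,2^{-i-k_i})^{1/2}$, with $c$ chosen so that $2\sum_{i\ge1} c_i^2=1$. Define unit vectors
$$z_n=\big(c_i\gamma(\theta_i(n)),\ c_i\gamma(\theta_i(n)+\tfrac12)\big)_{i\ge1}\in E.$$
On any infinite set of indices, some $\theta_i$ is unbounded. One of $[\theta]$ and $[\theta+\frac12]$ is always at least $\frac14$. So the corresponding $z_n$ have coordinates of size at least $c_i\sigma(\frac14)$ on basis vectors of arbitrarily large index. Thus $\{z_n\}$ has no convergent subsequence.

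The functional $\phi$ is additive over the $\ell^2$-sum, so (3.4) gives $\phi(z_m,z_k)\le\frac12$ for all $k,m$. Let $\{k,m\}$ be an edge with $k<m$, and let $l\in\{k,k+1\}$. If $2\varepsilon_k\le2^{-i}$, then $|\theta_i(m)-\theta_i(l)|\le\delta_k$ by (2.4) and (3.1). For the other $i$, we have $k_i\ge k$. Therefore
$$\phi(z_m,z_l)\le4\eta(\delta_k)+\sum_{k_i\ge k}c_i^2\le(1+c)2^{-k}.$$
So (2.7) holds with $t_n=-2(1+c)2^{-n}$. By Lemma 2.7, (b) fails. □

In this proof, the norm was adapted to the schedule. The next theorem concerns a given norm.

**Theorem 3.2** *Let $E\in\mathcal E$ be infinite-dimensional. If a schedule is convergent in $E$, then its graph satisfies (G2). The converse holds if $E$ is 2-uniformly convex or 2-uniformly smooth. In particular, (G2) is necessary and sufficient in every infinite-dimensional Hilbert space and $L^p$ space, $1<p<\infty$.*

*Proof* For the converse, apply (G2) to $s_n=\phi_n-2^{-n}$. By (2.5) and Lemma 2.4(3), either $\{x_{v_j}\}$ or $\{Jx_{v_j}\}$ is Cauchy along the resulting ray. Lemma 2.6 applies in both cases. Recall that $L^p$ is 2-uniformly convex for $1<p\le2$ and 2-uniformly smooth for $2\le p<\infty$.

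Suppose that (G2) fails for $\{s_n\}$. Give the edge $\{k,m\}$ the length $|s_m-s_k|^{1/2}$. Apply Lemma 2.5(2) with $g$ growing so slowly that
$$t_n=8\sum_{j<n}g(j+1)^2(s_{j+1}-s_j)$$
is bounded.

By Mazur's theorem, $E$ contains a normalized basic sequence. Index it as $\{e_{i,j}\}_{i,j\ge1}$. Let $\mathcal H$ be a Hilbert space with norm $|\cdot|$ and orthonormal basis $\{h_{i,j}\}$. Define $U:\mathcal H\to E$ by
$$Uh_{i,j}=\tfrac1{20}4^{-i}2^{-j}e_{i,j}.$$
Since $\sum\|Uh_{i,j}\|=1/60$, this operator is compact and $\|U\|\le1/60$. Let $\Gamma_i:[0,\infty)\to\mathcal H$ run at unit speed along the polygon with successive vertices $2^jh_{i,j}$, $j\ge1$. Then $U\Gamma_i$ runs along the polygon with vertices $4^{-i}e_{i,j}/20$. Fix a unit vector $e$ and put
$$b_n=e+\sum_{i\ge1}U\Gamma_i(\theta_i(n)),\qquad\text{so that }\|b_n-e\|\le\tfrac1{60}.$$

On any infinite set of indices, some $\theta_i$ is unbounded. The corresponding vectors $b_n-e$ then have coefficients at least $4^{-i}/40$ on $e_{i,j}$ for arbitrarily large $j$. But the coefficient functionals of a normalized basic sequence tend to zero uniformly on compact subsets of its closed span. Hence $\{b_n\}$ has no convergent subsequence.

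Let $k<m$ and $\ell=d(k,m)$. Splitting the sum according to whether $2^{-i}\ge\ell$ and using (2.4), we obtain
$$b_m-b_k=Uh+b,\qquad|h|\le g(k)\ell,\qquad\|b\|\le\tfrac1{10}\sum_{2^{-i}<\ell}4^{-i}\le\frac{\ell^2}{7}.\tag{3.5}$$

In a general space, $\phi$ has no quadratic upper bound, so we correct the points $b_n$. Let $h_n$ minimize the continuous, coercive, convex function $h'\mapsto|h'|^2+\|b_n-Uh'\|^2$ on $\mathcal H$, and put $a_n=b_n-Uh_n$. Optimality and comparison with $h'=0$ give
$$h_n=U^*Ja_n,\qquad|h_n|\le2,\qquad\|a_n-e\|\le\tfrac1{20}.$$
Since $U$ is compact, $\{a_n\}$ has no convergent subsequence. Put $v=Ja_m-Ja_k$. Then $\|v\|\le2.1$ and $U^*v=h_m-h_k$. By (2.1) and (3.5),
$$\phi(a_m,a_k)\le2\langle h,U^*v\rangle-2|U^*v|^2+2\langle b,v\rangle\le\tfrac12|h|^2+0.6\,\ell^2\le1.1\,g(k)^2\ell^2 .$$

The unit vectors $z_n=a_n/\|a_n\|$ have no convergent subsequence. They lie within $1/10$ of $e$, so $\phi(z_m,z_k)\le2\|z_m-z_k\|<\frac12$ for all $k,m$. For $k\le m$,
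$$\phi(z_m,z_k)\le\frac{\phi(a_m,a_k)}{\|a_m\|\|a_k\|}\le2g(k)^2d(k,m)^2 .$$
If $\{k,m\}$ is an edge with $k<m$, then $d(k,m)$ and $d(k+1,m)$ are at most $2(s_m-s_k)^{1/2}$. So the left side of (2.7) is at most $8g(k+1)^2(s_m-s_k)\le t_m-t_k$. By Lemma 2.7, the schedule is not convergent in $E$. □

**Remark 3.3** Slow motion through a sequence of basis vectors is a familiar source of counterexamples; see Hundal [19]. The correction from $b_n$ to $a_n$ adapts Minty's parametrization of monotone sets [20]. Neither criterion involves $M_n'$, and $\Omega$ need not be bounded. For an individual infinite-dimensional space in $\mathcal E$ that is neither 2-uniformly convex nor 2-uniformly smooth, we have shown only that (G1) is sufficient and (G2) is necessary.

We now derive tests that can be read off the graph.

**Corollary 3.4**

1. *Suppose that each vertex of some nonempty set $S$ has infinitely many neighbours in $S$. Then the schedule is convergent in every $E\in\mathcal E$.*
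2. *If only finitely many vertices have infinite degree, then the schedule is convergent in $E\in\mathcal E$ if and only if $\dim E<\infty$.*
3. *Suppose that all long edges have their endpoints among $n_1<n_2<\cdots$, and that no ray consists of long edges only. Put $L_j=n_{j+1}-n_j$. If $L_j\to\infty$, then (G1) fails. If $\sum1/L_j<\infty$, then (G2) fails.*

*Proof* (1) Given $\{\varepsilon_n\}$, choose an increasing ray in $S$ with $\varepsilon_{v_j}\le2^{-j}$ for $j\ge1$. Theorem 3.1 applies.

(2) In finite dimensions, Lemma 2.6 gives convergence. For the converse, choose $N_1\ge1$ above all vertices of infinite degree. Then choose $N_{j+1}$ above all neighbours of vertices in $[N_1,N_j]$. Take a bounded, strictly increasing $\{s_n\}$ with $s_{N_j}-s_{N_j-1}\ge j^{-2}$. For all large $j$, a given ray contains an edge $\{k,m\}$ with $N_1\le k<N_j\le m$. These edges are distinct, since $m<N_{j+1}$, and their lengths are at least $1/j$. Thus (G2) fails.

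(3) Vertices strictly between $n_j$ and $n_{j+1}$ have degree two. Every ray therefore traverses infinitely many entire intervals $[n_j,n_{j+1}]$. For $n_j\le n<n_{j+1}$, take $\varepsilon_n=1/L_j$ in the first case and $s_{n+1}-s_n=L_j^{-2}$ in the second. Each traversed interval contributes at least $1$. □

By (1), three half-spaces per step suffice in every $E\in\mathcal E$. For example, take $D_n=H_n\cap W_n\cap W_{n-\lfloor\sqrt n\rfloor^2}$. By (2) and Lemma 2.7, Theorem 3.1 of [10] fails as stated in every infinite-dimensional $E\in\mathcal E$, even when $\Omega$ is a single point.

One might hope to replace our criteria by conditions on limits and series formed from the schedule. The next result rules out every Borel condition. We give the set of schedules the product of the discrete topologies.

**Corollary 3.5** *For each infinite-dimensional $E\in\mathcal E$, the schedules convergent in $E$ do not form a Borel set, even among schedules with at most three half-spaces per step.*

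*Proof* Consider pairs $(a,b)$ of finite sequences of natural numbers of equal length. The parent of a nonempty pair is obtained by deleting both last entries. List all pairs as $\pi_1,\pi_2,\dots$, with parents before children.

Let $\mathcal T$ be a set of finite sequences closed under initial segments, that is, a tree. Put $M_n'=\{n\}$, and use the long edge $\{2^i,2^j\}$ exactly when $\pi_i$ is the parent of $\pi_j=(a,b)$ and $a\in\mathcal T$. This schedule has $|M_n|\le2$ and depends continuously on $\mathcal T$.

If $\mathcal T$ has an infinite branch, the pairs with $a$ on that branch give a set $S$ as in Corollary 3.4(1). Otherwise the long edges form a rooted tree without an infinite branch, hence without a ray. Then (G2) fails by Corollary 3.4(3) with $n_j=2^j$. So the schedule is convergent in $E$ exactly when $\mathcal T$ has an infinite branch. The set of such trees is not Borel [21, Theorem 27.1]. □

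We end with explicit schedules that separate Hilbert space from its renormings.

**Corollary 3.6** *Let $1\le n_1<n_2<\cdots$ have nondecreasing gaps $L_j=n_{j+1}-n_j$. Let $j^*$ be the largest power of $2$ dividing $j$. Take*
$$D_n=H_n\cap W_n\cap W_{n_{j^*}}\quad\text{if }n+1=n_j\text{ and }j\ne j^*,$$
*and $D_n=H_n\cap W_n$ otherwise.*

1. *The schedule is convergent in every $E\in\mathcal E$ if and only if $\sup_jL_j<\infty$.*
2. *It is convergent in an infinite-dimensional Hilbert or $L^p$ space, $1<p<\infty$, if and only if $\sum_j1/L_j=\infty$. If this series converges, the schedule is convergent in no infinite-dimensional $E\in\mathcal E$.*

*Proof* The long edges form disjoint stars with centres $n_1,n_2,n_4,n_8,\dots$, so they contain no ray. Corollary 3.4(3) and the two theorems give all the negative assertions.

Let $a<b$ be powers of $2$. The intervals $I_l=[n_{2bl+a},n_{2bl+b}]$, $l\ge1$, are disjoint. The endpoints of $I_l$ are adjacent to $n_a$ and $n_b$, respectively, and $I_l$ has $|I_l|\le bL_{2b(l+1)}$ edges.

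Suppose that the gaps are bounded. Given positive $\varepsilon_n\to0$, assign the length $\varepsilon_k+\varepsilon_m$ to the edge $\{k,m\}$. The length of $I_l$ tends to zero, so $d(n_a,n_b)\le\varepsilon_{n_a}+\varepsilon_{n_b}$. The centres form a Cauchy sequence, and Lemma 2.5(1) gives (G1).

Suppose that $\sum1/L_j=\infty$. Monotonicity of the gaps gives $\sum_l1/|I_l|=\infty$. Given $\{s_n\}$ as in (G2), use the edge lengths $|s_m-s_k|^{1/2}$, and let $\Delta_l$ be the increment of $s_n$ over $I_l$. Since $\sum\Delta_l<\infty$, we have $\liminf_l|I_l|\Delta_l=0$. By the Cauchy–Schwarz inequality, $I_l$ has length at most $(|I_l|\Delta_l)^{1/2}$. Hence
$$d(n_a,n_b)\le2\big(\sup\nolimits_ns_n-s_{n_a}\big)^{1/2}.$$
The centres again form a Cauchy sequence, so (G2) holds. Theorems 3.1 and 3.2 complete the proof. □
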